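# Simple targets, sensitive optima: When feature noise makes prediction more complex

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on noisy features is pushed toward the optimal predictor for noisy data, which can differ from the target function. Peters et al. (2026) showed that, for random boolean targets, this predictor is on average less sensitive than the target. They also found a six-bit exception. We ask how large the exceptions can be. Fix any bitflip rate $p\in(0,1/2)$ and a sufficiently large constant $K$. For uniform inputs on $n$ bits, with $n$ large, we show that over targets of sensitivity at most $K$, the largest sensitivity of the optimal predictor lies between $(1-e^{-pK})n$ and $(1-e^{-5pK})n$. Our target is close to a sparse parity, while its optimal predictor is close to the parity of almost all bits. We then allow the predictor a small excess error $\gamma$. The sensitivity it needs in the worst case has order $1/\gamma$ for $\gamma\ge n^{-1/2}$, order $\sqrt n\log(1/\gamma)$ for $e^{-\sqrt n}\le\gamma\le n^{-0.51}$, and order $n$ for $\gamma\le e^{-\sqrt n}$.

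## 1 Introduction

Noise in the inputs of a learning problem usually simplifies its solution. Peters et al. (2026) use this principle to explain why transformers fail to learn boolean functions from noisy features. Training favors the optimal noisy predictor $f_N^*$ over the target $f$. Since $f_N^*$ tends to have the lower sensitivity $\mathrm I[\cdot]$, a model with a simplicity bias favors it too. They support this with a calculation for random functions and with millions of sampled functions, all of which obey
$$\mathrm I[f_N^*]\le \mathrm I[f].\tag{1}$$

They also exhibit a threshold function on six bits that violates (1) at $p=0.4$, and report further violations among threshold functions. These examples leave room for an approximate version of (1) that holds for every target. For instance, multiplying disjoint copies of an example leaves the ratio of the two sensitivities unchanged. One could hope that (1) holds up to a constant factor, or at least that bounded $\mathrm I[f]$ forces bounded $\mathrm I[f_N^*]$. Either statement would extend their explanation from random targets to structured ones.

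We show that both fail at every noise rate $p\in(0,1/2)$, and by the largest possible order. An approximate version of (1) does hold for predictors with excess error $\gamma$. It loses a factor $1/\gamma$, and we show that no dimension-free bound loses less.

**Our contributions.** All results concern uniform inputs, independent bitflips at a fixed rate $p\in(0,1/2)$, and large $n$. (i) We construct targets of constant sensitivity whose optimal predictors have sensitivity $(1-\epsilon)n$. For small $\epsilon$, we determine the constant needed to within a factor of five. (ii) We show that every boolean function on $\Omega_p(n)$ bits is close to the optimal predictor of a target of constant sensitivity. (iii) We show that linear sensitivity occurs even for balanced targets arbitrarily close to a single input bit. (iv) For targets of large constant sensitivity, we determine the worst-case tradeoff between sensitivity and small excess error up to constant factors, except in a window just below $\gamma=n^{-1/2}$.

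### 1.1 Prior work

**Optimal prediction from noisy features:** Bshouty et al. (2003) studied learning from uniform examples with attribute noise by Fourier methods. Weinberger and Shayevitz (2019) studied the map $f\mapsto f_N^*$ and its fixed points, which include all parities. They showed that it preserves monotonicity and symmetry but need not preserve balance. The examples of Peters et al. (2026) are the only earlier violations of (1) that we know of. Their interest in (1) comes from the bias of transformers toward low sensitivity (Bhattamishra et al., 2023; Hahn and Rofin, 2024).

**Sensitivity after thresholding:** Kothari et al. (2014) and Neeman (2014) obtain sets of small surface area by cutting a smoothed indicator at a random level. A recent preprint of OpenAI (2026) proves the asymptotic Gotsman–Linial conjecture on the sensitivity of polynomial threshold functions. The upper bounds in Section 4 are short applications of these two ideas, and our contribution there is the lower bound.

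**Ingredients of our examples:** The sign of a low-degree polynomial can match parity on most inputs (Aspnes et al., 1994; see also Gotsman and Linial, 1994). Products of linear forms have large Gaussian surface area (Kane, 2011), and we prove a version on the cube that tolerates errors. We also use the fact that noise flattens a sparse random code (Wyner, 1975) and the bold-play strategy of Dubins and Savage (1965). Heilman et al. (2017) used codes to construct boolean functions with small influences and vanishing low-degree Fourier coefficients. Our task is different: we prescribe the noisy version of a boolean function pointwise on most of the cube, to arbitrary accuracy, while its total influence stays bounded.

## 2 Background

Let $Q_n=\{-1,1\}^n$, with uniform measure $\mu$ and the corresponding norms. Boolean functions take values $\pm1$, and $\operatorname{sign}(0)=1$. Fix $p\in(0,1/2)$ and set $\rho=1-2p$. A noisy example is $(Z,f(X))$, where $X$ is uniform and $Z$ is obtained by flipping each bit of $X$ independently with probability $p$.

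The *noise operator* is $Tu(z)=\mathbb E[u(X)\mid Z=z]$. This is a weighted average of the values of $u$, with largest weight $(1-p)^n$. The operator preserves means and does not increase $L^1$ or $L^\infty$ norms. It acts on the parities $\chi_S=\prod_{i\in S}x_i$ by $T\chi_S=\rho^{|S|}\chi_S$, so it is invertible. Write $\chi$ for the parity of all bits. Checking on each $\chi_S$ gives the identity
$$T(\chi\cdot Tu)=\rho^n\chi u.\tag{2}$$

The *sensitivity* of a boolean function is $\mathrm I[f]=\sum_i\Pr(f(x)\ne f(x^{\oplus i}))$, where $x^{\oplus i}$ is $x$ with bit $i$ flipped. For real $u$, put $D_iu(x)=(u(x)-u(x^{\oplus i}))/2$ and
$$\mathrm J[u]=\sum_i\|D_iu\|_1,\qquad \mathcal E[u]=\sum_i\|D_iu\|_2^2=\sum_S|S|\,\hat u(S)^2 .$$
Both equal $\mathrm I[u]$ when $u$ is boolean. Since $D_i$ commutes with $T$, we have $\mathrm J[Tu]\le\mathrm J[u]$. By Cauchy–Schwarz, $\mathrm J[u]\le\sqrt{n\,\mathcal E[u]}$.

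The noisy error of a boolean predictor $g$ is
$$\operatorname{err}_f(g)=\Pr(g(Z)\ne f(X))=\tfrac12-\tfrac12\,\mathbb E[g\,Tf].$$
It is minimized by $f_N^*=\operatorname{sign}(Tf)$. A predictor is *optimal* exactly when it agrees with $f_N^*$ wherever $Tf\ne0$. Define
$$\Delta(u,g)=\tfrac12\,\mathbb E\big[|u|-ug\big]=\mathbb E\big[\,|u|\,\mathbf 1\{g\ne\operatorname{sign}u\}\big].$$
The *excess error* of $g$ is then $\operatorname{err}_f(g)-\operatorname{err}_f(f_N^*)=\Delta(Tf,g)$. For all real $u,u'$,
$$|\Delta(u,g)-\Delta(u',g)|\le\|u-u'\|_1.\tag{3}$$

## 3 Feature noise can turn a nearly sparse parity into a nearly dense one

A sparse parity is its own optimal predictor. Our first result shows that changing a small fraction of its labels can make the optimal predictor almost as sensitive as a boolean function can be.

**Proposition 1.** For every $p\in(0,1/2)$ there is $K_0$ such that, for $K\ge K_0$ and $n\ge n_0(p,K)$,
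$$(1-e^{-pK})\,n\ \le\ \max_{\mathrm I[f]\le K}\mathrm I[f_N^*]\ \le\ (1-e^{-5pK})\,n,\tag{4}$$
where $f$ ranges over boolean functions on $n$ bits. The lower bound is witnessed by a target $f$ with the following properties, where $k=\lfloor K\rfloor-1$.

1. The target agrees with the parity of the first $k$ bits on at least a $1-1/k$ fraction of inputs.
2. Every optimal predictor has sensitivity at least $(1-e^{-pK})n$. It agrees with the parity of the last $n-\lceil n^{3/4}\rceil$ bits on at least a $1-e^{-pK}$ fraction of inputs.

We prove Proposition 1 in Appendix B. For small $\epsilon$ and large $n$, it shows that the least target sensitivity allowing $\mathrm I[f_N^*]\ge(1-\epsilon)n$ lies asymptotically between $\frac1{5p}\ln\frac1\epsilon$ and $\frac1p\ln\frac1\epsilon$.

Parity can be replaced by any other function, if we give up a constant fraction of the bits.

**Proposition 2.** Let $p\in(0,1/2)$, $K\ge K_0(p)$ and $n\ge n_0(p,K)$. Put
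$$m=\left\lfloor \frac{n}{2+(4/p)\ln(1/\rho)}\right\rfloor.$$
For every boolean function $\phi$ of the last $m$ bits, there is a target $f$ on $n$ bits with $\mathrm I[f]\le K$ whose optimal predictors all agree with $\phi$ on at least a $1-e^{-pK}$ fraction of inputs.

For $p\le0.4$ this allows $m\ge\lfloor n/19\rfloor$. The labels in these two examples are hard to predict from the noisy features. The next result shows that linear sensitivity also occurs when the labels are informative.

**Proposition 3.** Every boolean $f$ on $n$ bits satisfies $\mathrm I[f_N^*]\le2n\,\mathrm I[f]$. Conversely, for every $p\in(0,1/2)$ and $\epsilon>0$ there is $c>0$ such that, for all large $n$, some balanced $f$ has
$$\Pr(f(x)\ne x_1)\le\epsilon,\qquad \mathrm I[f]\le1+\epsilon,\qquad \operatorname{err}_f(f_N^*)\le p+\epsilon,\qquad \mathrm I[f_N^*]\ge cn .$$

The largest ratio $\mathrm I[f_N^*]/\mathrm I[f]$ over nonconstant targets is therefore $\Theta_p(n)$. Propositions 2 and 3 are also proved in Appendix B.

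### 3.1 Simulating random labels with constant sensitivity

These examples would be easy to build with random labels. A label with conditional mean $W(x)\in[-1,1]$ has optimal predictor $\operatorname{sign}(TW)$. Scaling $W$ down makes $\mathrm J[W]$ as small as we like and leaves that predictor unchanged.

A boolean target cannot be scaled down. It could draw its randomness from extra input bits, but the noisy features reveal something about those bits. Hiding them to exponential accuracy with a long parity would itself cost linear sensitivity. The following lemma removes this cost, in exchange for failing on a small fraction of inputs.

**Lemma 4.** For every $p\in(0,1/2)$ there is $k_0$ with the following property. Let $k\ge k_0$ and $m\ge m_0(p,k)$ be integers, let $0<\delta\le m^{-2}$, and let $r\ge(4/p)\ln(1/\delta)$ be an integer. For every $W:Q_m\to[-k^{-4},k^{-4}]$ there are a boolean $f$ on $Q_r\times Q_m$ and a set $G\subseteq Q_r$ with $\mu(G)\ge1-e^{-pk}/10$ such that:

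- (a) $|Tf(z,y)-TW(y)|\le\delta$ for all $z\in G$ and $y\in Q_m$;
- (b) $\mathrm I[f]\le k+\frac12+\mathrm J[W]$;
- (c) $f$ differs from the parity of its first $k$ bits on at most a $1/k$ fraction of inputs.

The bound in (b) does not depend on the accuracy $\delta$. The proof, in Appendix A, first builds real-valued coins that are close to parities. Their conditional means are exactly zero for almost all noisy observations. Starting from the value $W(y)$, we bet on a sequence of longer and longer coins, always staking the distance to the nearer of $\pm1$. For observations in $G$ every bet is fair, so the conditional mean is preserved. The expected stake decays geometrically, so the later coins add little sensitivity.

## 4 Trading sensitivity for excess error

In the examples above, the optimal predictor is sensitive in regions where the two labels are almost equally likely. A learner could ignore these regions at little cost. To measure what a learner cannot ignore, define
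$$\Sigma(n,K,\gamma)=\max_{\mathrm I[f]\le K}\ \min\big\{\mathrm I[g]:\ \operatorname{err}_f(g)\le\operatorname{err}_f(f_N^*)+\gamma\big\},$$
where $f$ and $g$ are boolean functions on $n$ bits.

**Proposition 5.** For every $p\in(0,1/2)$ there are $c,\gamma_0>0$ and $K_0,n_0$ such that, for $n\ge n_0$, $K_0\le K\le\sqrt n$ and $0<\gamma\le\gamma_0$,
$$c\,\min\left\{\frac K\gamma,\ \sqrt n\,\ln\Big(2+\frac K{\gamma\sqrt n}\Big),\ n\right\}\ \le\ \Sigma(n,K,\gamma)\ \le\ \min\left\{\frac K\gamma,\ 8\sqrt n\left\lceil\frac{\ln(1/\gamma)}{\ln(1/\rho)}\right\rceil,\ n\right\}.\tag{5}$$

We prove Proposition 5 in Appendix C. For fixed $p$, $K\ge K_0$ and $\epsilon>0$, it gives three regimes.

| Excess error allowed | Sensitivity needed in the worst case |
|---|---|
| $n^{-1/2}\le\gamma\le\gamma_0$ | $\Theta(1/\gamma)$ |
| $e^{-\sqrt n}\le\gamma\le n^{-1/2-\epsilon}$ | $\Theta(\sqrt n\,\log(1/\gamma))$ |
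| $0<\gamma\le e^{-\sqrt n}$ | $\Theta(n)$ |

The first regime gives the worst-case replacement for (1). Every target has a predictor with excess error at most $\gamma$ and sensitivity at most $\mathrm I[f]/\gamma$. Among dimension-free bounds, this is best possible up to a factor depending on $p$.

This regime also concerns differences in error that a validation set can detect. Suppose a learner only outputs functions of sensitivity at most $s$, where $C_pK\le s\le\sqrt n/C_p$ for a large enough constant $C_p$. Then some target of sensitivity at most $K$ forces it to have excess error $\Omega_p(K/s)$, however much data it sees.

## 5 Discussion

**Limitations:** Our targets are built for a known noise rate, and parts of the construction are probabilistic. They are consistent with the average-case result of Peters et al. (2026). Our statements concern optimal and near-optimal predictors, and we make no claim about the training dynamics of any architecture. Two gaps remain. The exponents in (4) differ by a factor of five. For fixed $K$ and $n^{-1/2-\epsilon}<\gamma<n^{-1/2}$, the two sides of (5) differ by a factor of at most $O(\log n)$.

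**Future work:** Our construction does not give monotone targets or threshold functions, and we do not know the largest ratio $\mathrm I[f_N^*]/\mathrm I[f]$ in those classes. We also do not know whether one target of bounded sensitivity can have linearly sensitive optimal predictors throughout a fixed interval of noise rates.

### 5.1 Conclusion

Feature noise simplifies the optimal predictor for random targets, but in the worst case it multiplies sensitivity by $\Theta_p(n)$. A dimension-free comparison with the target is possible only after allowing some excess error $\gamma$, and it then loses a factor of order $1/\gamma$.

# Appendices

## A Simulating random labels

### A.1 Coins that stay fair after a noisy observation

**Lemma 6.** For all $\ell$ large enough in terms of $p$, there is $h_\ell:Q_\ell\to[-1,1]$ whose distribution under $\mu$ is symmetric about zero, such that
$$1-\ell^{-4}\le\chi h_\ell\le1\quad\text{everywhere},\qquad \mu\{Th_\ell\ne0\}\le\ell^{10}(1-p)^\ell .$$

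*Proof.* Put $\tau=\ell^{-4}/2$ and $q=12\ell^9(1-p)^{\ell-1}$, so $q<1$ for large $\ell$. Form $\mathcal C\subseteq Q_{\ell-1}$ by including each point independently with probability $q$.

For fixed $z$, the quantity $T\mathbf 1_{\mathcal C}(z)/(1-p)^{\ell-1}$ is a sum of independent $[0,1]$-valued variables, and its mean is $12\ell^9$. The multiplicative Chernoff bound gives
$$\Pr\big(|T\mathbf 1_{\mathcal C}(z)-q|>\tau q\big)\le2\exp(-4\tau^2\ell^9)=2e^{-\ell}.$$
Since $2^\ell e^{-\ell}<1$, we can fix $\mathcal C$ with $|T\mathbf 1_{\mathcal C}-q|\le\tau q$ everywhere. Averaging over $z$ gives $\mu(\mathcal C)\le2q\le\ell^{10}(1-p)^\ell$.

Write $x'$ for the first $\ell-1$ bits of $x\in Q_\ell$, and define
$$h_\ell(x)=\chi(x)\,\frac{T\mathbf 1_{\mathcal C}(x')}{(1+\tau)q}.$$
Flipping the last bit negates $h_\ell$, so its distribution is symmetric. Also $\chi h_\ell$ lies between $\frac{1-\tau}{1+\tau}\ge1-\ell^{-4}$ and $1$. By (2), $Th_\ell(z)$ is a constant multiple of $\chi(z)\mathbf 1_{\mathcal C}(z')$, which vanishes unless $z'\in\mathcal C$. ∎

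### A.2 Rounding to a boolean value

**Lemma 7.** Let $\delta>0$ be small enough in terms of $p$, and let $b=\lceil(3/p)\ln(1/\delta)\rceil$. There are boolean functions $\sigma_a$ on $Q_b$, indexed by $a\in[-1,1]$, with $\sigma_{1}\equiv1$ and $\sigma_{-1}\equiv-1$, such that for all $a,a'$,
$$\|T\sigma_a-a\|_\infty\le\delta,\qquad \mu\{\sigma_a\ne\sigma_{a'}\}\le\tfrac12|a-a'|+\delta.\tag{6}$$

*Proof.* Choose independent uniform thresholds $\theta(v)\in(-1,1)$ for $v\in Q_b$, and set $\sigma_a(v)=\operatorname{sign}(a-\theta(v))$. For fixed $a$, these are independent signs of mean $a$. The squared weights of $T$ sum to at most $(1-p)^b\le\delta^3$. Hoeffding's inequality therefore gives
$$\Pr\big(|T\sigma_a(z)-a|>\delta/2\big)\le2e^{-1/(8\delta)}.$$

Take a grid in $[-1,1]$ that contains both endpoints, has spacing at most $\delta/2$, and has $O(1/\delta)$ points. The number of pairs $(a,z)$ with $a$ in the grid is polynomial in $1/\delta$. For small $\delta$, some choice of $\theta$ thus has error at most $\delta/2$ on all these pairs. Since $\sigma_a$ is nondecreasing in $a$, the first bound in (6) follows for every $a$.

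Averaging gives $|\mathbb E\sigma_a-a|\le\delta$. For $a\ge a'$, monotonicity gives $\mu\{\sigma_a\ne\sigma_{a'}\}=\frac12(\mathbb E\sigma_a-\mathbb E\sigma_{a'})$, which proves the second bound. ∎

### A.3 Proof of Lemma 4

Take $b$ from Lemma 7 and put $N=k+\lceil10\ln b\rceil$. The auxiliary bits are blocks $x=(x^{(k)},\dots,x^{(N)})$ with $x^{(\ell)}\in Q_\ell$, followed by $v\in Q_b$. There are at most $N^2+b$ of them. For $m\ge m_0(p,k)$ and $\delta\le m^{-2}$, this is at most $(4/p)\ln(1/\delta)\le r$. Any remaining bits of $Q_r$ are ignored.

**The target.** For $|a|\le k^{-4}$, define
$$M_{k-1}=a,\qquad M_\ell=M_{\ell-1}+(1-|M_{\ell-1}|)\,h_\ell(x^{(\ell)})\quad(k\le\ell\le N).$$
Write $F_a(x)=M_N$ and $R_\ell=1-|M_\ell|$.

For $|h|\le1$, the map $t\mapsto t+(1-|t|)h$ is nondecreasing and fixes $\pm1$. Hence $M_\ell\in[-1,1]$. Moreover, two runs of the recursion that use the same coins from some step onward stay in the same order. Under $\mu$ both runs are martingales. This gives the following fact.

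> (★) If two runs have values $t,t'$ at some step and use the same later coins, the expected absolute difference of their final values is $|t-t'|$.

Define
$$F(x,y)=F_{W(y)}(x),\qquad f(x,v,y)=\sigma_{F(x,y)}(v).$$

**Part (a).** Let $G$ be the set of auxiliary strings $z$ whose blocks satisfy $Th_\ell(z^{(\ell)})=0$ for all $k\le\ell\le N$. Since $1-p<e^{-p}$, Lemma 6 gives, for large $k$,
$$1-\mu(G)\le\sum_{\ell\ge k}\ell^{10}(1-p)^\ell\le e^{-pk}/10 .$$

Condition on a noisy observation $z\in G$. The noiseless blocks remain independent, and each coin has conditional mean zero. So $(M_\ell)$ is still a martingale, and $F_a$ has conditional mean exactly $a$.

Now apply the noise operator to $f$ one group of bits at a time. Applying it in $v$ gives $F(x,y)$ to within $\delta$, by (6). Applying it next in $x$, at $z\in G$, gives $W(y)$ to within $\delta$. Applying it in $y$ proves (a).

**Part (c).** Let $\chi_k$ be the parity of the first block. By Lemma 6,
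$$\chi_kM_k\ge-k^{-4}+(1-k^{-4})^2\ge1-3k^{-4}.\tag{7}$$
The martingale property gives $\mathbb E[\chi_kF]\ge1-3k^{-4}$. Then (6) gives $\mathbb E[\chi_kf]\ge1-3k^{-4}-\delta$, which implies (c).

**Part (b).** We first show that the stakes decay. With $s=\operatorname{sign}(M_{\ell-1})$,
$$R_\ell\le1-sM_\ell=R_{\ell-1}(1-sh_\ell).$$
The coin $h_\ell$ is symmetric, independent of the earlier blocks, and satisfies $|h_\ell|\ge0.99$. So the conditional mean of $\sqrt{1-sh_\ell}$ is at most $(0.1+\sqrt2)/2<0.8$. By (7), $\sqrt{R_k}\le2k^{-2}$. Therefore
$$\mathbb ER_\ell\le\mathbb E\sqrt{R_\ell}\le2k^{-2}(0.8)^{\ell-k}\qquad(k\le\ell\le N).\tag{8}$$
In particular, $\mathbb ER_N\le b^{-2}$.

Flipping a bit of block $\ell$ changes $M_\ell$ by at most $2R_{\ell-1}$. By (★), that bit contributes at most $\mathbb ER_{\ell-1}$ to $\mathrm J[F]$. Also by (★), the bits of $y$ together contribute exactly $\mathrm J[W]$. Using $R_{k-1}\le1$ and (8), we get, for large $k$,
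$$\mathrm J[F]\le k+2k^{-2}\sum_{j\ge1}(k+j)(0.8)^{j-1}+\mathrm J[W]\le k+\tfrac14+\mathrm J[W].$$

By (6), the bits of $x$ and $y$ contribute at most $\mathrm J[F]+(N^2+m)\delta$ to $\mathrm I[f]$. A flip in $v$ can change $f$ only if $f\ne\operatorname{sign}F$ at one of the two endpoints. Taking $a'=\operatorname{sign}a$ in (6) shows that $\Pr(f\ne\operatorname{sign}F)\le\frac12\mathbb ER_N+\delta$. So the bits of $v$ contribute at most $1/b+2b\delta$.

For fixed $p$ and $k$, the sum $(N^2+m+2b)\delta+1/b$ tends to zero as $m\to\infty$, uniformly over $\delta\le m^{-2}$. It is at most $1/4$ for $m\ge m_0$, which proves (b). ∎

## B Optimal predictors

Throughout, we take $K_0=2k_0+2$.

### B.1 Proof of Proposition 1: the construction

Put $r=\lceil n^{3/4}\rceil$ and $m=n-r$. Let $\operatorname{wt}(y)$ count the entries of $y\in Q_m$ equal to $-1$. Let $\mathcal J$ be the set of integers within $m^{2/3}$ of $m/2$, and let $d=|\mathcal J|$. Define
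$$P(y)=\pm\prod_{j\in\mathcal J}\big(2\operatorname{wt}(y)-2j-1\big).$$
Every factor is an odd integer, so $1\le|P|\le(3m)^d$. When the weight increases from $j\in\mathcal J$ to $j+1$, exactly one factor changes sign. We can therefore choose the overall sign so that $\operatorname{sign}P(y)=\chi(y)$ whenever $\operatorname{wt}(y)\in\mathcal J$.

The polynomial $P$ has degree at most $d$, so it has at most $(m+1)^d$ nonzero Fourier coefficients. Each is at most $(3m)^d$ in absolute value. Hence
$$\|T^{-1}P\|_\infty\le\Lambda:=\big(3m(m+1)/\rho\big)^d .$$
Set
$$W=\frac{T^{-1}P}{\Lambda m^2},\qquad\delta=\frac1{2\Lambda m^2}.\tag{9}$$
Then $\|W\|_\infty\le m^{-2}$, $\mathrm J[W]\le1/m$, and $|TW|\ge2\delta$ everywhere. Also $\ln(1/\delta)=O_p(m^{2/3}\ln m)=o(r)$.

For large $n$, Lemma 4 applies with $k=\lfloor K\rfloor-1$. It gives a target with $\mathrm I[f]\le k+1\le K$ that satisfies item 1. By part (a), $Tf(z,y)$ is nonzero and has the sign of $P(y)$ for all $z\in G$. So every optimal predictor $g$ equals $\chi(y)$ when $z\in G$ and $\operatorname{wt}(y)\in\mathcal J$.

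By Chebyshev's inequality, for all but an $o(1)$ fraction of $y$, both $y$ and all its neighbors have weights in $\mathcal J$. Thus $g$ agrees with $\chi(y)$ on a fraction at least $\mu(G)-o(1)$ of inputs, and $\mathrm I[g]\ge(\mu(G)-o(1))m$. Finally, $K<k+2$ and $p<1/2$ give
$$1-\mu(G)\le e^{-pk}/10\le(e/10)\,e^{-pK}.$$
Since $m=n-o(n)$, item 2 follows. ∎

### B.2 Proof of Proposition 1: the upper bound

Let $\mathrm I[f]\le K$. Put $u=Tf$, $\tau=n^{-1/2}$ and $H=\{|u|>\tau\}$. If $x\in H$ and $f_N^*(x)\ne f_N^*(x^{\oplus i})$, then $|D_iu(x)|>\tau/2$. Therefore
$$\mathrm I[f_N^*]\le(1-\mu(H))\,n+2\,\mathrm J[u]/\tau\le(1-\mu(H))\,n+2K\sqrt n.\tag{10}$$
We bound $\mu(H)$ from below in two ways.

First, the numbers $\hat f(S)^2$ form a probability distribution under which $|S|$ has mean at most $K$. Jensen's inequality gives $\|u\|_2\ge\rho^K$ and
$$\rho^K\le\sum_S\rho^{|S|}\hat f(S)^2=\mathbb E[fu]\le\mu(H)+\tau.\tag{11}$$

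Second, $|S|$ and $\rho^{2|S|}$ have nonpositive covariance under this distribution, because the latter is a decreasing function of the former. Hence $\mathcal E[u]\le K\|u\|_2^2$. The function $v=\max\{|u|-\tau,0\}$ is supported on $H$. It satisfies $\mathcal E[v]\le\mathcal E[u]$ and $\|v\|_2\ge(1-\tau\rho^{-K})\|u\|_2$.

The logarithmic Sobolev inequality on the cube (Gross, 1975) states that every nonzero real $v$ satisfies
$$\mathbb E\big[v^2\ln(v^2/\|v\|_2^2)\big]\le2\,\mathcal E[v].$$
By Jensen's inequality, the left side is at least $\|v\|_2^2\ln(1/\mu(H))$. So, for large $n$,
$$\ln(1/\mu(H))\le2K(1-\tau\rho^{-K})^{-2}.\tag{12}$$

Together, (11) and (12) give $\mu(H)\ge\max\{\rho,e^{-2}\}^K-o(1)$. For $p\le0.4$, convexity gives $\ln(1/\rho)\le(\ln5/0.4)\,p<5p$. For $p>0.4$ we have $2<5p$. In both cases $\max\{\rho,e^{-2}\}>e^{-5p}$, and (10) gives the upper bound in (4) for large $n$. ∎

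### B.3 Proof of Proposition 2

On $Q_m$, take $W=m^{-2}\chi\,T(\chi\phi)$. Then $\|W\|_\infty\le m^{-2}$ and $\mathrm J[W]\le1/m$. By (2), $TW=m^{-2}\rho^m\phi$. Put $\delta=m^{-2}\rho^m/2$. For large $n$,
$$n-m\ge m+(4/p)\,m\ln(1/\rho)\ge(4/p)\ln(1/\delta).$$
Apply Lemma 4 with $r=n-m$ and $k=\lfloor K\rfloor-1$. The target has $\mathrm I[f]\le K$, and $\phi(y)\,Tf(z,y)>0$ for all $z\in G$ and all $y$. As in Appendix B.1, $\mu(G)\ge1-e^{-pK}$. ∎

### B.4 Proof of Proposition 3

Let $U$ be the set on which $f$ takes its less common value. Then $\mathrm I[f]\ge\operatorname{Var}f\ge2\mu(U)$. The predictor $f_N^*$ takes that value only where $T\mathbf 1_U\ge1/2$. By Markov's inequality, this set has measure at most $2\mu(U)$. Hence $\mathrm I[f_N^*]\le4n\mu(U)\le2n\,\mathrm I[f]$.

For the converse, fix $k=k_0$ and a large integer $s$ depending on $p$ and $\epsilon$. Let
$$A=\Big\{\omega\in Q_s:\sum_i\omega_i\ge\rho s/2\Big\},\qquad\alpha=T\mathbf 1_A(1,\dots,1).$$
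By Hoeffding's inequality, $\mu(A)$ and $1-\alpha$ are both at most $e^{-\rho^2s/8}$.

Take $m,r,P,W,\delta$ as in Appendix B.1, with $n-s-1$ in place of $n$. For large $s$ and $n$, Lemma 4 applies to the shifted function $W-(1-\alpha)/\alpha$. It gives a boolean $f_0$ with $\mathrm I[f_0]\le k+1$. Define
$$f(x_1,\omega,\cdot)=x_1\big(1-\mathbf 1_A(\omega)+\mathbf 1_A(\omega)f_0(\cdot)\big).$$
This function is boolean and balanced, and it differs from $x_1$ with probability at most $\mu(A)$. The predictor $z_1$ therefore has error at most $p+\mu(A)$. Also $\mathrm I[f]\le1+(2s+k+1)\mu(A)$. The first three claims follow for large $s$.

For $z\in G$, Lemma 4(a) shows that
$$Tf\big(z_1,(1,\dots,1),z,y\big)=\rho z_1\big(1-\alpha+\alpha\,Tf_0(z,y)\big)$$
is within $\rho\alpha\delta$ of $\rho\alpha z_1TW(y)$. Its sign is therefore $z_1\operatorname{sign}P(y)$. Counting sensitive edges as in Appendix B.1 gives $\mathrm I[f_N^*]\ge2^{-s}(0.9-o(1))\,n$. ∎

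## C Near-optimal predictors

### C.1 Proof of Proposition 5: the upper bound

Let $\mathrm I[f]\le K$ and $u=Tf$. By (3), for any real $u'$, the predictor $\operatorname{sign}u'$ has excess error at most $\|u-u'\|_1$.

First take $u'=u-\theta$ with $\theta$ uniform in $[-\gamma,\gamma]$, following Kothari et al. (2014) and Neeman (2014). The excess error is at most $\gamma$. The edge $\{x,x^{\oplus i}\}$ is sensitive with probability at most $|D_iu(x)|/\gamma$. So some $\theta$ gives sensitivity at most $\mathrm J[u]/\gamma\le\mathrm I[f]/\gamma\le K/\gamma$.

The middle term in the upper bound uses the following result, which we need nowhere else.

**Theorem (OpenAI, 2026).** If $1\le d\le n$ and $P$ is a real multilinear polynomial of degree at most $d$ on $Q_n$, then $\mathrm I[\operatorname{sign}P]\le8d\sqrt n$.

Put $d=\lceil\ln(1/\gamma)/\ln(1/\rho)\rceil$, and let $u'$ be the part of $u$ of degree at most $d$. Then $\|u-u'\|_1\le\|u-u'\|_2\le\rho^d\le\gamma$. If $d\le n$, the theorem gives $\mathrm I[\operatorname{sign}u']\le8d\sqrt n$. The bound $\Sigma\le n$ always holds, and it also covers the case $d>n$. ∎

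### C.2 A polynomial whose sign has no insensitive approximation

**Lemma 8.** There are absolute constants $c_1>0$ and $C_1\ge2$ with the following property. For odd $m$ and integer $1\le d\le\sqrt m/64$, there is a polynomial $P$ on $Q_m$ of degree at most $d$, with $\|P\|_2\le1$, such that every boolean $g$ satisfies
$$\mathrm I[g]\ge c_1d\sqrt m\,\big(1-C_1^d\,\Delta(P,g)\big).$$

*Proof.* Choose $a_1,\dots,a_d\in Q_m$ independently and uniformly, and put
$$L_j(y)=\langle a_j,y\rangle,\qquad P=\frac12\prod_{j=1}^d\frac{L_j}{\sqrt m},\qquad w=\left\lfloor\frac{\sqrt m}{64d}\right\rfloor\ge\frac{\sqrt m}{128d}.$$
The expectation of $\|P\|_2^2$ is $1/4$, so $\|P\|_2\le1$ with probability at least $3/4$.

**Choosing paths.** Let $\pi$ be a uniformly random ordering of the coordinates. For each $j$, walk from $-a_j$ to $a_j$ by flipping coordinates in the order $\pi$. For odd $s$ with $|s|\le m$, let $Y_{j,s}$ be the vertex of this walk at which $L_j=s$. Call $j$ *good* if
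$$\text{(i) }\ |L_i(Y_{j,1})|\ge8w\ \text{ for all }i\ne j,\qquad\text{(ii) }\ \prod_{i\ne j}\frac{|L_i(Y_{j,1})|}{\sqrt m}\ge24^{-2d}.$$

Given $a_j$ and $\pi$, the values $L_i(Y_{j,1})$ for $i\ne j$ are independent copies of a sum $L$ of $m$ random signs. This sum is odd, and it takes each value with probability at most $1/\sqrt m$. So (i) fails with probability at most $8wd/\sqrt m\le1/8$.

The same facts give $\Pr(|L|\le t\sqrt m)\le2t$ for all $t>0$. Hence
$$\mathbb E\,|L/\sqrt m|^{-1/2}\le\int_0^\infty\min\{1,2t^{-2}\}\,dt<3 .$$
By Markov's inequality, (ii) fails with probability at most $3^d24^{-d}\le1/8$.

The expected fraction of indices that are not good is thus at most $1/4$. By Markov's inequality again, with probability at least $1/2$ over $a_1,\dots,a_d$, the expected number of good indices over $\pi$ is at least $d/2$. Fix $a_1,\dots,a_d$ with this property and with $\|P\|_2\le1$.

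**Each good path contains a sensitive edge or an error.** Call the vertices $Y_{j,s}$ with $|s|<3w$ the $j$th *segment*. They lie within Hamming distance $3w/2$ of $Y_{j,1}$. So along the segment, each $L_i$ stays within $3w$ of $L_i(Y_{j,1})$.

If $j$ is good, each $L_i$ with $i\ne j$ therefore keeps its sign and at least half its magnitude along the segment. The segment then lies in
$$\Omega_j=\{y:\ |L_j(y)|<3w,\ \ |L_i(y)|\ge4w\text{ for all }i\ne j\}.$$
The sets $\Omega_1,\dots,\Omega_d$ are disjoint.

Choose $s$ uniformly among the $w$ odd integers in $[w,3w)$, independently of $\pi$. For good $j$, the values $P(Y_{j,s})$ and $P(Y_{j,-s})$ have opposite signs, and both have magnitude at least
$$\lambda=2^{-d}\,24^{-2d}\,w/\sqrt m .$$
So either the segment contains an edge on which $g$ changes value, or $g\ne\operatorname{sign}P$ at one of $Y_{j,\pm s}$.

**Counting.** By Stirling's formula, each level $\{L_j=t\}$ with $t$ odd and $|t|\le\sqrt m$ has at least $c_02^m/\sqrt m$ vertices, for an absolute $c_0>0$. Of two consecutive levels, one has at least $m/2$ edges from each of its vertices to the other. So two consecutive levels in this range are joined by at least $c_0\sqrt m\,2^{m-1}$ edges. By symmetry, the $j$th walk visits a uniformly random vertex of each level and uses a uniformly random edge between consecutive levels.

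The function $g$ changes value on $2^{m-1}\mathrm I[g]$ edges, and each lies inside at most one $\Omega_j$. The expected number of good $j$ for which the first alternative holds is therefore at most $\mathrm I[g]/(c_0\sqrt m)$.

At most $2^m\Delta(P,g)/\lambda$ vertices have both $g\ne\operatorname{sign}P$ and $|P|\ge\lambda$. For each $j$, a given vertex is one of $Y_{j,\pm s}$ with probability at most $\sqrt m/(c_0w2^m)$. Adding the two alternatives gives
$$\frac d2\le\frac{\mathrm I[g]}{c_0\sqrt m}+\frac{d\sqrt m}{c_0w\lambda}\,\Delta(P,g).$$
Since $\sqrt m/(w\lambda)\le(128d)^2\,1152^d$, the lemma follows with $c_1=c_0/2$ and a large enough $C_1$. ∎

### C.3 Proof of Proposition 5: the lower bound

Fix $k=k_0(p)$. Let $m$ be odd with $m_0(p,k)\le m\le n/2$, and let $d$ be an integer with $1\le d\le\sqrt m/64$. We choose both at the end.

**A bounded conditional mean.** Take $P$ from Lemma 8, and put
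$$\eta=\tfrac14\rho^{2d}C_1^{-d},\qquad U=\eta\,T^{-1}P .$$
Then $U$ has degree at most $d$ and $\|U\|_2\le\eta\rho^{-d}$. Let $V$ be $U$ truncated to $[-1,1]$. Truncation does not increase $\mathrm J$, so
$$\mathrm J[V]\le\sqrt{md}\,\|U\|_2\le\sqrt m .$$
Since $|V-U|\le U^2$ pointwise,
$$\|TV-\eta P\|_1\le\|U\|_2^2\le\eta\,C_1^{-d}/4 .$$
By (3), $\Delta(P,g)\le\Delta(TV,g)/\eta+C_1^{-d}/4$. Put $B=4(C_1/\rho)^2$, so that $C_1^d/\eta\le B^d$. Lemma 8 now shows that every boolean $g$ on $Q_m$ satisfies
$$\mathrm I[g]\ge c_1d\sqrt m\,\big(\tfrac34-B^d\Delta(TV,g)\big).\tag{13}$$

**A boolean target.** Set
$$t=\tfrac12k^{-4}\min\{1,K/\sqrt m\},\qquad W=tV,\qquad\delta=e^{-pn/8},\qquad r=n-m .$$
Lemma 4 applies for large $n$, because $r\ge n/2=(4/p)\ln(1/\delta)$. It gives a target $f$ on $n$ bits with $\mathrm I[f]\le k+\frac12+K/2\le K$.

Let $g$ have excess error at most $\gamma$, and write $g_z(y)=g(z,y)$. Since $\mu(G)\ge1/2$, Lemma 4(a) and (3) give
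$$\mathbb E_{z\in G}\,\Delta(TV,g_z)\le(2\gamma+\delta)/t .$$
Applying (13) to each $g_z$ and averaging,
$$\mathrm I[g]\ge\tfrac12\,\mathbb E_{z\in G}\,\mathrm I[g_z]\ge\tfrac12c_1d\sqrt m\,\Big(\tfrac34-\frac{B^d(2\gamma+\delta)}t\Big).$$
We have $d\le\sqrt n$ and $t\ge\frac12k^{-4}n^{-1/2}$, so $B^d\delta/t\le1/4$ for $n\ge n_0(p)$. With $\kappa=k^{-4}/16$, we conclude that
$$B^d\gamma\le\kappa\min\{1,K/\sqrt m\}\quad\Longrightarrow\quad\Sigma(n,K,\gamma)\ge c_1d\sqrt m/8.\tag{14}$$

**Choosing the parameters.** Put $\xi=K/(\gamma\sqrt n)$.

Suppose first that $\kappa\xi<B$. Take $d=1$, and let $m$ be the largest odd integer that is at most $\frac12(\kappa K/(B\gamma))^2$. Then $m<n/2$ and $B\gamma\le\kappa K/\sqrt m$. If $\gamma_0$ is small enough in terms of $p$, then also $B\gamma\le\kappa$ and $m\ge\max\{m_0,64^2\}$. So (14) applies and gives $\Sigma=\Omega_p(K/\gamma)$.

Suppose instead that $\kappa\xi\ge B$. Let $m$ be the largest odd integer that is at most $n/2$, and take
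$$d=\big\lfloor\min\{\log_B(\kappa\xi),\ \sqrt m/64\}\big\rfloor\ge1 .$$
Since $K\le\sqrt n$, we have $B^d\gamma\le\kappa K/\sqrt n\le\kappa\min\{1,K/\sqrt m\}$. In this range $\log_B(\kappa\xi)=\Omega_p(\ln(2+\xi))$. So (14) gives $\Sigma=\Omega_p\big(\min\{\sqrt n\ln(2+\xi),\,n\}\big)$.

In both cases the lower bound in (5) holds. ∎
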